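# Percolation of Extended Neighborhoods for Message Passing in Random Factor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended neighborhood message passing (ENMP) builds its neighborhoods by repeatedly absorbing loops of length at most $r+2$, so a neighborhood can be far larger than any of these loops. We determine when the absorption percolates on a random factor graph with $n$ variables of degree $d\ge3$ and factors of degree $k\ge2$. Let $b=(d-1)(k-1)$. There is a sharp transition at $r=2\log_b n-2\log_b\log n+O(1)$, and we find its exact critical constant. Below it, all neighborhoods have $O(\log^2n)$ nodes and an iteration takes polynomial time. Above it, there is a unique giant cluster, of explicit asymptotic size and of treewidth $\Omega(n/\log^2n)$. The main step is to show that the intersection graph of the short loops is an Erdős–Rényi graph up to a vanishing fraction of its edges. Exactness arrives later, at $r=2\log_b n+2\log_b\log n+O(1)$, when the last factor joins a short loop. Until then, the worst-case error is bounded away from zero at almost every variable.

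## 1 Introduction

Factor graphs express a joint distribution as a product of local functions, and belief propagation (BP) uses this structure to compute marginals [1]. On graphs with loops, BP is only approximate. Generalized BP reduces the error by treating selected regions exactly, at a cost that depends on the regions [2].

Neighborhood methods replace the choice of regions by a bound on loop length. Cantwell and Newman [3] and Kirkley, Cantwell and Newman [4] attach to each node the short loops through it, and Hack [5] lowers the cost by using intersections of neighborhoods. Yang, Wang and Lan [6] recently introduced ENMP for general factor graphs. Their construction is recursive: each factor that enters a neighborhood brings its own short loops with it. They prove exactness for $r\ge\mathcal L_{\max}-2$, where $\mathcal L_{\max}$ is the length of a longest loop. On power grids, they observe that the neighborhoods grow quickly with $r$ and then saturate.

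Chains of overlapping subgraphs have also been studied in graph theory. For pairwise models, the recursion of [6] produces the short-cycle edge classes of Batagelj and Zaveršnik [7]. Percolation thresholds in Erdős–Rényi graphs are known for overlapping cliques [8], [9] and squares [10], where the subgraph has fixed size and the degree grows. In random regular graphs, McKay, Wormald and Wysocka [11] and Johnson [12] give Poisson approximations for cycle counts up to length about $\frac12\log_{d-1}n$ and $\frac23\log_{d-1}n$, respectively. The shortest cycle through a typical node is studied in [13].

These results do not tell us how large an extended neighborhood is in a typical sparse graph. The relevant loops have about $\log_bn$ factors each. There are nearly $n$ of them, and a typical one overlaps others. To our knowledge, the percolation of such loops has not been analyzed.

We carry out this analysis for random regular factor graphs. The contributions are as follows.

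- We find the exact percolation threshold of the extended neighborhoods and the size of the giant cluster throughout the supercritical regime. Across the threshold, the treewidth jumps from $O(\log n)$ to $\Omega(n/\log^2n)$.
- We couple the intersection graph of the short loops with an Erdős–Rényi graph. This statement is purely graph-theoretic.
- We show that the exactness threshold is a hitting time concentrated on two values, and that the worst-case error remains of constant order below it. For an Ising ferromagnet, we show that the error persists well beyond the percolation threshold.

Section 2 describes the model. Section 3 establishes the two thresholds and their computational consequences. Section 4 treats the Ising model, and Section 5 concludes. Three lemmas are proved in the appendices.

## 2 Modeling and Problem Formulation

Fix $d\ge3$ and $k\ge2$. Let $\mathbb G$ be uniform among simple factor graphs with $n$ variable nodes of degree $d$ and $m=dn/k$ factor nodes of degree $k$. It has $M=dn$ edges. For $k=2$, the factors are the edges of a $d$-regular graph.

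We write *whp* for "with probability tending to one as $n\to\infty$". The number $\varepsilon\in(0,1/3)$ is fixed, and implicit constants may depend on $d,k,\varepsilon$.

A loop has *size* $\ell$ if it contains $\ell$ factors, so that its length is $2\ell$. The even parameter $r\ge0$ may depend on $n$, and we put $L=r/2+1$. A loop is *short* if its size is at most $L$. A factor is *covered* if it lies on a short loop.

We recall the construction of [6]. The preliminary neighborhood of a node consists of that node, its neighbors, and the short loops through it. The extended neighborhood $N_i$ is the smallest induced subgraph that contains the preliminary neighborhood of $x_i$ and that of each of its own factors. For $x_j\in N_i$ with $j\ne i$, the residual neighborhood $N_{j\setminus i}$ is induced by $x_j$, the nodes of $N_j$ outside $N_i$, and the neighbors of the factors among those nodes.

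Starting from constant messages, ENMP iterates
$$
q_{i\leftarrow j}(x_j)\propto\sum\ \prod_{f\in N_{j\setminus i}}f\prod_{x_l\in N_{j\setminus i},\,l\ne j}q_{j\leftarrow l}(x_l)\tag{1}
$$
and returns the beliefs
$$
q_i(x_i)\propto\sum\ \prod_{f\in N_i}f\prod_{x_j\in N_i,\,j\ne i}q_{i\leftarrow j}(x_j).\tag{2}
$$
Each sum runs over the other variables of the neighborhood.

We ask how the size and treewidth of $N_i$, and the accuracy of (2), depend on $r$. The answers involve
$$
b=(d-1)(k-1),\quad \theta=1-\frac{2}{k(d-1)},\quad \nu=\frac1{2m}\sum_{\ell=1}^Lb^\ell,\quad \lambda=\theta L\nu,\quad \mu=\frac{m\nu}{L}.\tag{3}
$$
Asymptotically, $\nu$ is the mean number of short loops through a factor, $\mu$ is the mean number of short loops, and $\lambda$ is the mean number of short loops sharing a factor with a typical short loop. Increasing $r$ by two multiplies $\nu$ by a number in $[b,b+1]$.

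The proofs use the configuration model, in which the $M$ variable half-edges are matched uniformly to the $M$ factor half-edges. A double edge counts as a loop of size one. The outcome is simple with probability bounded away from zero [14], so whp statements transfer to $\mathbb G$. The same holds after forbidding loops of size two, which for $k=2$ gives the uniform simple $d$-regular graph. Lemmas 2 and 3 and Theorem 2 are stated in the configuration model.

## 3 The Phase Transitions of ENMP

### 3.1 Cluster modeling

**Definition 1 [Cluster].** A *cluster* is a class of the equivalence relation on factors generated by lying on a common short loop. For a cluster $B$, the graph $\mathbb G_B$ consists of its factors with all their edges and variables.

**Definition 2 [Loop graph].** The *loop graph* $\Gamma$ has the short loops as vertices. Two loops are adjacent if they share a factor. We write $Q$ for the number of short loops.

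**Lemma 1.** *$N_i$ is the union of the at most $d$ graphs $\mathbb G_B$ that contain $x_i$. Likewise, $N_{j\setminus i}$ is the union of $x_j$ and the graphs $\mathbb G_B$ that contain $x_j$ but not $x_i$.*

**Proof.** A short loop through $x_i$ contains a factor adjacent to $x_i$. The factors in the preliminary neighborhood of $f$ are $f$ and those that share a short loop with $f$. Hence the recursion collects exactly the clusters adjacent to $x_i$, together with their variables. Subtracting the clusters of $N_i$ from those of $N_j$ gives the second claim. $\square$

To count overlapping loops, we encode them by words, in the spirit of Broder and Shamir [15]. Number the half-edges at each node cyclically. A *turn* is a nonzero cyclic shift, so it leads to another half-edge of the same node.

**Definition 3 [Code].** A *code* of size $\ell$ is a half-edge $a$ with a list of $2\ell$ turns. Starting at $a$, we alternately cross an edge and make the next turn. The code *closes* if the $2\ell$ edges form a loop and the last turn returns to $a$. An *entry code* of a loop $C$ is a code of size at most $L$ that starts at a factor of $C$ and whose last two edges, read backward from $a$, are not both in $C$.

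At a factor of $C$ there are $kb^\ell$ codes of size $\ell$. Exactly $2(k-1)b^{\ell-1}$ of them have both last edges in $C$. A short loop therefore has at most
$$
L\,\theta k\sum_{\ell\le L}b^\ell=2\lambda M\tag{4}
$$
entry codes.

Suppose a short loop $D\ne C$ shares a factor with $C$. Then each orientation of $D$ is traced by an entry code of $C$. To find it, move backward along $D$ from the common factor until the two preceding edges are not both in $C$.

**Lemma 2.** *Let $L=O(\log n)$. In (P1) and (P2), condition on the presence of a set $F$ of at most $\log^3n$ edges.*

*(P1) A given code of size $\ell\le L$ closes to a loop not contained in $F$ with probability at most $1/(M-|F|-2\ell)$.*

*(P2) Among short loops not contained in $F$, the expected number through a given node is $O(\nu)$. The expected number sharing a factor with a given short loop $C\subseteq F$ is at most $(1+o(1))\lambda$.*

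*(P3) If $L\to\infty$, then $\mathbb E|Q-\mu|=o(\mu)$, and the expected number of loops of size below $L-\sqrt L$ is $o(\mu)$.*

Lemma 2 is proved in Appendix A.

The next lemma describes the covered factors. A variable is *mixed* for a set of factors if it has neighbors both inside and outside the set. Put $R=\lceil12\log_b\log n\rceil$, and call a factor *tree-like* if its ball of radius $R$ is a tree.

**Lemma 3.** *There is $\eta>0$ such that each of the following holds whp.*

*(P1) Every set of $s\le m/2$ factors has at least $\eta s$ mixed variables.*

*(P2) Only $n^{o(1)}$ factors are not tree-like. If $\nu$ is bounded away from zero and $\nu\le(1-\varepsilon)\log n$, then $(1+o(1))me^{-\nu}$ factors are tree-like and uncovered.*

*(P3) If $\nu=\Theta(\log n)$ and $\mathbb G$ is simple, then every uncovered factor is tree-like. If also $\nu\ge(1+\varepsilon)\log n$, then every factor is covered.*

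*(P4) If $\nu=\Theta(\log n)$ and $\mathbb G$ is simple, then the covered factors form one cluster.*

Lemma 3 is proved in Appendix B.

### 3.2 The percolation threshold

#### 1) Subcritical regime

The *cycle rank* of a connected graph is its number of edges outside a spanning tree. The treewidth is at most the cycle rank plus one.

**Theorem 1.** *If $\lambda\le1-\varepsilon$, then whp every $N_i$ has $O(\log^2n)$ nodes and cycle rank $O(\log n)$.*

**Proof.** The hypothesis implies $L=O(\log n)$ and $\nu=o(1)$.

*(i) Every cluster has $O(\log^2n)$ factors.* Fix a factor $f$, and orient every short loop independently and uniformly. An *address* is a finite sequence of integers between $1$ and $A=\lfloor2(1-\varepsilon)M\rfloor$. The addresses form a tree rooted at the empty sequence.

Assign the $2\nu M$ codes of size at most $L$ that start at $f$ to children of the root, in a fixed order. If the code at an address closes to a loop $C$, assign the entry codes of $C$ to children of that address, again in a fixed order. By (4), there are enough children.

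Inspect the nonroot addresses in breadth-first order. Accept an address if all of the following hold:

- its parent is accepted or is the root;
- its code closes to a loop and traces it in the chosen orientation;
- this loop is not contained in the union of the loops already accepted.

Stop after $s_0=\lceil K\log n\rceil$ acceptances, where $K$ is a constant. Let $S$ be the number of accepted addresses.

Suppose $S<s_0$. Any short loop that contains $f$, or shares a factor with an accepted loop, is then contained in the union of the accepted loops. Thus the cluster of $f$ has at most $Ls_0$ factors.

Let $T$ be a set of nonroot addresses that, with the root, forms a subtree. If all of $T$ is accepted, then $|T|\le s_0$, and no loop of $T$ lies in the union of the earlier loops of $T$. Those earlier loops determine the next code. Applying Lemma 2(P1) successively, with a factor $1/2$ for each orientation, gives
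$$
\mathbb P(T\text{ is accepted})\le\pi^{|T|},\qquad\pi=\frac1{2(M-2Ls_0)}.\tag{5}
$$

Let $S'$ be the number of descendants of the root in a Galton–Watson process with offspring law $\mathrm{Bin}(A,\pi)$. For this process, (5) holds with equality. We compare moments, as in the tree-graph bounds of [16]. For $z>0$, summing over finite sets $U$ of nonroot addresses,
$$
\mathbb E(1+z)^S=\sum_Uz^{|U|}\,\mathbb P(U\text{ and its nonroot ancestors are accepted})\le\mathbb E(1+z)^{S'}.
$$
For large $n$ we have $A\pi\le1-\varepsilon/2$. Chernoff's bound then gives
$$
\mathbb P(S'\ge s)\le\mathbb P(\mathrm{Bin}(sA,\pi)\ge s)\le e^{-cs}
$$
with $c=c(\varepsilon)>0$. Hence $\mathbb E(1+z)^S=O(1)$ for some fixed $z>0$, and $\mathbb P(S\ge s_0)\le n^{-2}$ for large $K$. A union bound over $f$ proves (i). By Lemma 1, every $N_i$ has $O(\log^2n)$ nodes.

*(ii) The cycle ranks are $O(\log n)$.* Put $\Delta=\max(d,k)$. A subtree of $\mathbb G$ with $v\le\log^3n$ nodes is described by its root and, at each node in breadth-first order, the set of half-edges leading to children. There are at most $(n+m)2^{\Delta v}$ descriptions.

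Once the tree is exposed, the probability that $t$ further edges join its nodes is at most $(2\Delta^2v^2/M)^t\le n^{-0.9t}$. For $t=\lceil2+\Delta v/\log n\rceil$, the union bound is $O(n^{-0.8})$. Summing over $v$ and using (i) completes the proof. $\square$

#### 2) Supercritical regime

Testing whether one factor is covered exposes about $\sqrt n$ edges, so a direct exploration cannot follow a large cluster for long. Instead, we insert one loop into the graph and determine which other loops it meets.

A *planted pair* $(\mathbb G^+,C)$ of size $\ell$ is uniform among all pairs consisting of a configuration and a loop of size $\ell$ in it. Put $p=\theta L^2/m=\lambda/\mu$. A *$p$-random subset* contains each element independently with probability $p$.

**Lemma 4.** *Let $\lambda=\Theta(1)$ and $\ell=(1+o(1))L$. Given a uniform configuration $\mathbb G$, let $Z$ be a $p$-random subset of its short loops. A planted pair $(\mathbb G^+,C)$ of size $\ell$ can be coupled with $(\mathbb G,Z)$ so that whp:*

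*(P1) the short loops of $\mathbb G^+$ other than $C$ are exactly the short loops of $\mathbb G$;*

*(P2) among them, the loops sharing a factor with $C$ are exactly those in $Z$.*

Lemma 4 is proved in Appendix C. It determines the global structure of the loop graph.

**Theorem 2.** *Let $\lambda=\Theta(1)$, and label the vertices of $\Gamma$ by $1,\dots,Q$ uniformly at random. There is a graph $H$ on these vertices, with the Erdős–Rényi law $G(Q,p)$ given $Q$, such that whp $\Gamma$ and $H$ differ in $o(Q)$ edges.*

**Proof.** *(i) The neighbors of one vertex.* Choose $\ell\le L$ with probability proportional to the expected number of loops of size $\ell$, and take a planted pair of that size. This gives weight $\mathbb P(\mathbb G)/\mathbb EQ$ to each configuration with a marked short loop. Marking the loop with label $Q$ gives weight $\mathbb P(\mathbb G)/Q$ instead. By Lemma 2(P3), the two laws have total variation distance $o(1)$, and $\ell\ge L-\sqrt L$ whp.

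Consider the joint law of $Q$, the graph $\Gamma$ without its last vertex, and the neighbor set of that vertex. By Lemma 4, it is within $o(1)$ of a law in which the third object is $p$-random given the first two. Consequently, the conditional law of the neighbor set has expected distance $o(1)$ from the $p$-random law.

Given $Q$, the labels are exchangeable, so the expected distance is the same for every vertex $j$. It can only decrease if we keep just the neighbors below $j$ and condition just on $Q$ and $\Gamma[\{1,\dots,j-1\}]$.

*(ii) Sequential coupling.* Given $Q$, generate $\Gamma$ and $H$ one vertex at a time. At step $j$, maximally couple the conditional law of the earlier neighbors in $\Gamma$ with a $p$-random subset of $\{1,\dots,j-1\}$, which is used for $H$. Let $W$ be the set of steps at which the two sets differ. By (i), $|W|=o(Q)$ whp. By construction, $\Gamma-W=H-W$.

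*(iii) Edges meeting $W$.* When $Q\sim\mu$, the sum of squared degrees in $H$ has expectation $O(\mu)$. By the Cauchy–Schwarz inequality, whp only $o(\mu)$ edges of $H$ meet $W$. Hence $\Gamma-W$ has $(1+o(1))\lambda\mu/2$ edges whp.

By Lemma 2(P2), the expected number of all edges of $\Gamma$ is at most $(1+o(1))\lambda\mu/2$. Thus the expected number of edges of $\Gamma$ meeting $W$ is $o(\mu)$. $\square$

For $\lambda>1$, let $\rho(\lambda)$ be the positive solution of $\rho=1-e^{-\lambda\rho}$. We use two published facts about $H\sim G(Q,p)$ with $pQ\to\lambda_0>1$.

- *Stability* [17, Theorem 3.9]. For every $\gamma>0$ there is $\delta>0$ such that whp, after any addition or deletion of at most $\delta Q$ edges, the largest component has between $(\rho(\lambda_0)-\gamma)Q$ and $(\rho(\lambda_0)+\gamma)Q$ vertices.
- *Treewidth* [18, Corollary 1.2]. Whp the treewidth of $H$ is at least $c(\lambda_0)Q$, where $c(\lambda_0)>0$. By monotonicity, one constant serves for all $\lambda_0\ge1+\varepsilon$.

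**Theorem 3.** *If $\lambda\ge1+\varepsilon$, then whp the largest cluster $B$ satisfies*
$$
|B|=(1+o(1))\,\rho(\lambda)\,(1-e^{-\nu})\,m,\tag{6}
$$
*every other cluster has $o(|B|)$ factors, and $\mathbb G_B$ has treewidth $\Omega(n/\log^2n)$.*

**Proof.** By passing to subsequences, it suffices to treat three cases.

*(i) $\lambda$ tends to a finite limit.* Here $\nu=\Theta(1/\log n)$. By Theorem 2 and stability, the largest component of $\Gamma$ has $(\rho(\lambda)+o(1))\mu$ vertices. Applying stability after adding an edge between the two largest components shows that every other component has $o(\mu)$ vertices.

Let $X_f$ count the short loops through $f$. Two applications of Lemma 2(P2) give
$$
\mathbb E\sum_fX_f(X_f-1)=O(m\nu^2)=o(\mu L).\tag{7}
$$
Together with Lemma 2(P3), this shows that whp, for every $s$, every family of $s$ short loops covers $sL-o(\mu L)$ factors. Since $\mu L=m\nu$, the claims about sizes follow.

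For the treewidth, delete the endpoints of all edges on which $\Gamma$ and $H$ differ, and the vertices of all triangles of $H$. Whp this removes $o(Q)$ vertices. What remains is a triangle-free induced subgraph of $\Gamma$ with a component $\Gamma_0$ of treewidth $\Omega(Q)$. This component has $\Omega(Q)$ vertices, so its loops lie in $\mathbb G_B$.

Three loops through one factor would form a triangle. Thus each factor lies on at most two loops of $\Gamma_0$, and each variable lies on at most $d$. In a tree decomposition of $\mathbb G_B$, replace each node by the loops of $\Gamma_0$ through it. Loops are connected and adjacent loops intersect, so the result is a tree decomposition of $\Gamma_0$. Therefore
$$
d\,(\operatorname{tw}(\mathbb G_B)+1)\ge\operatorname{tw}(\Gamma_0)=\Omega(\mu)=\Omega(n/\log^2n),
$$
with a constant independent of the limit of $\lambda$.

*(ii) $\lambda\to\infty$ and $\nu$ tends to a finite limit.* Whp the number of covered factors is $(1+o(1))(1-e^{-\nu})m=\Theta(\mu L)$. This follows from (7) and Lemma 2(P3) if $\nu\to0$, and from Lemma 3(P2) otherwise. We show that almost all covered factors lie in one cluster.

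Fix a large $K$. Let $L'\le L$ be the least loop-size bound with $\lambda'\ge K$, where primes denote quantities defined with $L'$. Then $\lambda'=\Theta(1)$ and $L'\sim L$. Call a component of $\Gamma'$ *large* if it has at least $2\mu'/3$ vertices. By (i), whp there is exactly one.

Apply Lemma 4 with the bound $L'$ to a planted loop of size between $L-\sqrt L$ and $L$. With probability at least $1-e^{-K/2}-o(1)$, the set $Z$ meets a large component of $\Gamma'(\mathbb G)$. Whp that component is contained in a large component of $\Gamma'(\mathbb G^+)$. Hence the expected number of short loops sharing no factor with any loop of a large component is at most $(e^{-K/2}+o(1))\mu$.

By Markov's inequality, with probability at least $1-e^{-K/4}-o(1)$, all but $e^{-K/4}\mu L$ covered factors lie in the cluster containing the large component. This cluster inherits the treewidth bound from (i). Now let $K\to\infty$.

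*(iii) $\nu\to\infty$.* Clusters only merge as $r$ grows. Apply (ii) at the first parameter for which $\nu\ge K$, and let $K\to\infty$. $\square$

**Remark 1:** Let $r_c$ be the least even $r$ with $\lambda\ge1$. Then $r_c=2\log_bn-2\log_b\log n+O(1)$. Each step of $r$ at least doubles $\lambda$, so Theorems 1 and 3 cover all even $r$ with at most one exception. For pairwise models on random cubic graphs, the critical relation is $L2^L\sim3n$.

### 3.3 The exactness threshold

Let $r^*$ be the least even $r$ at which every factor is covered. We write $\nu(r)$ to display the dependence on $r$.

**Theorem 4.** *Whp the following statements hold.*

*(i) $\nu(r^*)>(1-\varepsilon)\log n$ and $\nu(r^*-2)<(1+\varepsilon)\log n$. In particular, $r^*$ takes one of two deterministic consecutive even values, and $r^*=2\log_bn+2\log_b\log n+O(1)$.*

*(ii) For $r\ge r^*$, every $N_i$ equals $\mathbb G$, so ENMP is exact for every model on $\mathbb G$.*

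*(iii) There is a binary model on $\mathbb G$ with the following property. For every $r<r^*$ and all sufficiently late iterations, the beliefs at all but $O(1)$ variables have total variation error at least $2/15$.*

**Proof.** *(i) Location.* Let $r_-$ be the largest even $r$ with $\nu\le(1-\varepsilon)\log n$, and let $r_+$ be the least with $\nu\ge(1+\varepsilon)\log n$. At both values, $\nu=\Theta(\log n)$. Lemma 3(P2) and (P3) give $r_-<r^*\le r_+$. Since $(1+\varepsilon)/(1-\varepsilon)<2\le b$, we have $r_+\le r_-+4$.

*(ii) Exactness.* Whp Lemma 3(P4) holds at each of the at most three even values in $[r_-,r_+]$. At $r^*$, all factors therefore form one cluster, and Lemma 1 applies.

*(iii) Error below the threshold.* Choose a factor $g$ that is uncovered at $r^*-2$. By Lemma 3(P3), applied at the same three values, $g$ is tree-like. Let $X_g$ be its set of variables.

Let every factor be the indicator that its variables agree, except that $g$ has value $2$ when its variables all equal $+1$. The graph $\mathbb G$ is connected by Lemma 3(P1). Hence $P(x_i=+1)=2/3$ for all $i$.

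Deleting $g$ and $X_g$ leaves at most $k(d-1)$ components. The mixed variables of the factor set of each component lie in $X_g$. By Lemma 3(P1), each component has at most $k/\eta$ factors or more than $m/2$. So one component $\mathbb K$ contains all but $O(1)$ nodes. Since $g$ is tree-like and $R\to\infty$, every variable in $X_g$ has a neighbor in $\mathbb K$.

Fix $r<r^*$ and $x_i\in\mathbb K$. All neighborhoods are connected, so only constant assignments contribute to (1) and (2). The odds of $+1$ in a message or belief are therefore the product of the incoming odds, doubled if the neighborhood contains $g$.

Unrolling the recursion, the odds in $q_i$ after $t$ iterations equal $2^c$. Here $c$ counts the sequences $i=j_0,j_1,\dots,j_s$ with $1\le s\le t$ and consecutive terms distinct that satisfy
$$
x_{j_1}\in N_i,\qquad x_{j_{a+1}}\in N_{j_a\setminus j_{a-1}}\ \ (1\le a<s),\qquad g\in N_{j_s\setminus j_{s-1}}.\tag{8}
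$$

For each $y\in X_g$, consider sequences of variables from $x_i$ to $y$ in which only the last term belongs to $X_g$ and consecutive terms lie in a common graph $\mathbb G_B$. A path through $\mathbb K$ provides one. Take a shortest one.

By minimality, a graph $\mathbb G_B$ containing $x_{j_a}$ and $x_{j_{a+1}}$ does not contain $x_{j_{a-1}}$. Moreover, $\{g\}$ is a cluster, and its graph contains $y$ but not $x_{j_{s-1}}$. Lemma 1 now gives (8). Thus $c\ge k\ge2$ for large $t$, and $q_i(+1)\ge4/5=2/3+2/15$. $\square$

**Remark 2:** A random $d$-regular graph is Hamiltonian whp [19]. For pairwise models on it, the sufficient condition of [6] therefore reads $r\ge2n-2$, whereas the true threshold is logarithmic. The two transitions are separated by $r^*-r_c=4\log_b\log n+O(1)$.

### 3.4 Computational complexity analysis

Consider variables with a fixed finite alphabet. If $\lambda\le1-\varepsilon$, Theorem 1 shows that every neighborhood becomes a forest after conditioning on $O(\log n)$ variables. Each sum in (1) and (2) can then be evaluated in polynomial time.

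If $\lambda\ge1+\varepsilon$, then $N_i$ contains the giant cluster for $\Omega(n/\log n)$ variables. The treewidth of a factor graph exceeds that of its variable-interaction graph by at most one. By Theorem 3, evaluating any of these beliefs by exhaustive summation, or by variable elimination or a junction tree with explicit tables, takes $\exp(\Omega(n/\log^2n))$ operations. This bound does not apply to sampling, or to methods that exploit a special form of the factors.

## 4 Application to the Ising Model

The model in Theorem 4(iii) has hard constraints and is chosen after the graph. We now consider a homogeneous model with positive factors.

Let $k=2$, with pairwise factors $e^{\beta x_ix_j}$ and unary factors $e^{hx_i}$ on spins $x_i=\pm1$. A unary factor lies on no loop and forms a cluster by itself. As in [6], the average total variation (ATV) is the mean over variables of the distance between belief and marginal. The next result shows that the familiar spurious magnetization of BP survives the percolation transition.

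**Theorem 5.** *Fix $\beta$ with $(d-1)\tanh\beta>1$, and let $h>0$ satisfy $nh\to0$. There are $\nu_0,c>0$ such that whp, for every $r$ with $\nu\le\nu_0$, ENMP converges and its limit has $\mathrm{ATV}\ge c$.*

**Proof.** *(i) Convergence.* Write $q_{i\leftarrow j}\propto e^{u_{i\leftarrow j}x_j}$ and $q_j\propto e^{v_jx_j}$. The Griffiths inequalities [20] state that magnetizations in a ferromagnet with nonnegative fields are nonnegative and nondecreasing in those fields. Hence the iterates $u_{i\leftarrow j}$ increase from zero. They are at most $h+d\beta$, so they converge to a fixed point.

*(ii) Plain variables.* The function $\xi(u)=\operatorname{artanh}(\tanh\beta\tanh u)$ is concave on $[0,\infty)$, and $\xi'(0)=\tanh\beta$. Choose $\delta,\gamma>0$ so that $\tau=\xi(\delta)/\delta$ satisfies
$$
\tau\,\bigl(d(1-2\gamma)-1\bigr)>1.\tag{9}
$$
Call a variable *plain* if none of its factors is covered at the first parameter with $\nu\ge\nu_0$. For small $\nu_0$, Lemma 3(P2) shows that whp at most $\gamma n/2$ variables are not plain. For a plain variable $x_j$ and a neighbor $x_i$, Lemma 1 gives
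$$
h\le u_{i\leftarrow j}=h+\sum_{l\sim j,\,l\ne i}\xi(u_{j\leftarrow l})\le v_j .
$$

*(iii) Many beliefs are magnetized.* Let $Y$ be the set of plain variables with $v_j\le\delta$, and suppose $|Y|\ge(1-\gamma)n$. The graph induced on $Y$ has average degree at least $d(1-2\gamma)>2$, and so does its 2-core.

A graph of minimum degree at least two and average degree $\bar d$ has at least $(\bar d-1)^t$ nonbacktracking walks with $t+1$ edges [21]. On the edges within $Y$,
$$
u_{i\leftarrow j}\ge\tau\sum_{l\in Y,\ l\sim j,\ l\ne i}u_{j\leftarrow l}.
$$
Iterating $t$ times and summing over directed edges gives $dn\delta\ge h\tau^t(d(1-2\gamma)-1)^t$ for all $t$. This contradicts (9). Thus at least $\gamma n/2$ variables have $v_j>\delta$.

Flipping all spins changes the weight of an assignment by a factor of at most $e^{2nh}$. Every true marginal is therefore $1/2+o(1)$, and $\mathrm{ATV}\ge\gamma\tanh(\delta)/4-o(1)$. $\square$

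The condition $\nu\le\nu_0$ holds up to $r=2\log_bn-O(1)$. Hence there are $\log_b\log n-O(1)$ consecutive even values of $r$ at which the treewidth is already $\Omega(n/\log^2n)$ and the ATV is still at least $c$.

## 5 Conclusion

On random regular factor graphs, the extended neighborhoods of ENMP percolate at $\lambda=1$, where the short loops overlap like the vertices of an Erdős–Rényi graph. The method becomes exact later, at $\nu\sim\log n$. In this ensemble, raising $r$ makes the neighborhoods intractable for variable elimination before it removes the worst-case error. The results are asymptotic and do not describe geometric networks such as the power grids of [6]. The window $\lambda\to1$ and irregular degree sequences remain open.

## Appendix A Proof of Lemma 2

### A.1 Proof of (P1)

Read the code backward from its starting half-edge for as long as the edges lie in $F$. If all $2\ell$ edges do, the event is impossible. Otherwise we obtain an index $j$ and a half-edge $a^*$, unmatched by $F$, at which the $j$th edge must end.

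Expose the first $j-1$ edges in the forward direction. If the code closes, its $j$th edge differs from these and is not in $F$. It must then pair a determined unmatched half-edge with $a^*$. This has conditional probability at most $1/(M-|F|-2\ell)$. $\square$

### A.2 Proof of (P2)

There are $O(\nu M)$ codes of size at most $L$ at a given node, so (P1) gives the first claim. The second follows from (P1) and (4), since every loop being counted is traced by at least two entry codes. $\square$

### A.3 Proof of (P3)

With $F=\emptyset$, the first $2\ell-1$ edges of a code reach new nodes with probability $1-O(L^2/n)$. Hence the code closes with probability $(1+O(L^2/n))/M$.

There are $Mb^\ell$ codes of size $\ell$ starting at factors, and each loop has $2\ell$ of them. The expected number of loops of size $\ell$ is thus $(1+o(1))b^\ell/(2\ell)$. Summing gives $\mathbb EQ\sim\mu$ and the claim about smaller loops.

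Applying (P1) with $F$ equal to one loop gives $\mathbb EQ(Q-1)\le(1+o(1))\mu^2$. Since $\mu\to\infty$, we obtain $\operatorname{Var}Q=o(\mu^2)$. $\square$

## Appendix B Proof of Lemma 3

We first prove an auxiliary estimate for a colored breadth-first search.

Fix a bounded set $V_0$ of nodes, and condition on the presence of some edges among them. Choose a bounded number of unmatched half-edges of $V_0$, all on the same side of the bipartition. Give them distinct colors and declare them active. The nodes of $V_0$ count as already seen.

In each round, match the active half-edges one at a time, color by color. A newly reached node takes the color of the half-edge that reached it. Reaching a node already seen is a *collision*. Two colors *meet* if a half-edge of one reaches a node of the other. At the end of the round, the unmatched half-edges of the new nodes become active.

A meeting in round $j$ produces a path or loop of length $2j$ that joins the two starting half-edges and has its interior outside $V_0$.

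Let $z_j=\Theta(b^{j/2})$ be the number of active half-edges of one color in round $j$ when there are no collisions. Put
$$
\sigma_J=\frac1M\sum_{j\le J}z_jz_{j+1}=\Theta(b^J/n).
$$
Rounds $1,\dots,R$ are called *early*. They expose $(\log n)^{O(1)}$ edges. Hence the probability of at least one early collision is at most $n^{-1+o(1)}$, and the probability of at least two is at most $n^{-2+o(1)}$.

**Lemma B.1.** *Let $\nu=O(\log n)$ and $R<J\le L$. Condition on an outcome of the early rounds that leaves $\alpha_sz_{R+1}$ active half-edges of color $s$. Let $\mathcal A$ be a set of pairs of colors, each color involved having $\alpha_s\ge1/4$. The probability that no pair in $\mathcal A$ meets in rounds $R+1,\dots,J$ is*
$$
(1+o(1))e^{-\Lambda},\qquad\Lambda=\sigma_J\sum_{\{s,s'\}\in\mathcal A}\alpha_s\alpha_{s'}.
$$

**Proof.** Round $j$ has $O(z_j)$ steps. Each is a collision with conditional probability $O(z_j/M)$, and $z_j^2/M=O(\log n)$. Abort the search as soon as a round has more than $\log^2n$ collisions. By a binomial tail bound, this has probability $n^{-\omega(1)}$.

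Each collision reduces the active counts of the next round by $O(1)$. Since $z_R=\Omega(\log^6n)$, a color $s$ involved in $\mathcal A$ has $(1+O(\log^{-3}n))\alpha_sz_j$ active half-edges in round $j$, provided the search has not been aborted.

In round $j$, a half-edge of color $s'$ can meet $s$ only if $s$ was processed earlier in that round. In this case it does so with conditional probability $(1+O(\log^{-3}n))\alpha_sz_{j+1}/M$.

Let $\pi_t$ be the conditional probability that step $t$ after the early rounds produces a meeting of a pair in $\mathcal A$. Each $\pi_t$ is at most $n^{-1/2+o(1)}$. Their sum is $\Lambda+o(1)$ in a completed search, and at most $\Lambda+o(1)$ in an aborted one. The process
$$
\mathbf 1\{\text{no such meeting by step }t\}\prod_{u\le t}(1-\pi_u)^{-1}
$$
is a martingale with mean one. Evaluating it when the search ends gives
$$
1=e^{\Lambda+o(1)}\,\mathbb P(\text{completed with no such meeting})+O(e^\Lambda n^{-\omega(1)}).
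$$
Since $\Lambda=O(\log n)$, the lemma follows. $\square$

### B.1 Proof of (P1)

The half-edges of $s$ given factors are matched to a uniform $ks$-subset of the variable half-edges. This subset consists of all half-edges of some $u\le ks/d$ variables, together with some half-edges of the mixed variables. The expected number of violating sets of size $s$ is therefore at most
$$
\binom ms\binom M{ks}^{-1}\sum_{u\le ks/d}\binom nu\left(\frac{e2^dn}{\eta s}\right)^{\eta s}.
$$
We have $\binom ms^k\le\binom M{ks}$ and $\binom nu^d\le\binom M{ks}$. Also $1/k+1/d\le5/6$ and $\binom M{ks}\ge(m/s)^{2s}$.

For small $\eta$, the last factor in the display is at most $(m/s)^{s/6}$ for all $s\le m/2$. The whole expression is then at most $(ks+1)(s/m)^{s/6}$. Its sum over $s\le m/2$ is $o(1)$. $\square$

### B.2 Proof of (P2)

Search from the $k$ half-edges of a factor $f$. It is tree-like exactly when there is no early collision, which gives the first claim by Markov's inequality.

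The first $L$ rounds expose every edge of every short loop through $f$. Hence $f$ is covered exactly when two colors meet by round $L$. Here $z_jz_{j+1}=(d-1)b^{j-1}$, so $\binom k2\sigma_L=\nu$. Let $U$ count the uncovered tree-like factors. Lemma B.1 gives
$$
\mathbb EU=(1+o(1))me^{-\nu}.\tag{B.1}
$$

Suppose two factors counted by $U$ are at distance greater than $2R$. Their joint search has no early collision and no meeting between colors of the same factor. For a given pair, this has probability at most $(1+o(1))e^{-2\nu}$. Each factor has only $n^{o(1)}$ others within distance $2R$. Therefore
$$
\mathbb EU^2\le(1+o(1))(\mathbb EU)^2+n^{o(1)}\,\mathbb EU .
$$
Since $\mathbb EU=\Omega(n^\varepsilon)$, Chebyshev's inequality applies. $\square$

### B.3 Proof of (P3)

Whp no factor has two early collisions. Suppose an uncovered factor has exactly one, in round $j$, at a node of degree $\Delta_j$. The collision is within one color, and it leaves that color with $z_{j+1}-\Delta_j$ active half-edges.

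If $\Delta_j\ge3$, then $z_{j+1}\ge2(\Delta_j-1)$. If $\Delta_j=2$, then by simplicity the collision involves two distinct variables of that color, so $z_{j+1}\ge4$. In both cases, the color retains at least a quarter of its half-edges.

Given such an early outcome, Lemma B.1 bounds the probability of remaining uncovered by $(1+o(1))e^{-\nu/16}$. The expected number of these factors is at most $n^{o(1)}e^{-\nu/16}=o(1)$. This proves the first claim.

The second claim follows from (B.1), whose derivation applies also when $\nu=\Theta(\log n)$. $\square$

### B.4 Proof of (P4)

At most one cluster has more than $m/2$ factors. It suffices to exclude clusters $B$ with $|B|\le m/2$ that contain a short loop. Put $D_0=\lceil16k/\eta\rceil$ and $J=L-D_0$. Since $\sigma_J=\Theta(\log n)$, there is a constant integer $K$ with $(K-2)\sigma_J\ge2\log n$. Put $s_1=\lceil4K/\eta\rceil$.

*Case 1: $s_1\le|B|\le m/2$.* Take a depth-first tour of a spanning tree of $\mathbb G_B$. Its length is at most $2k|B|$. List the mixed variables in order of first visit, and form consecutive groups of $4K$. By (P1), there are at least $\eta|B|/(8K)$ complete groups. One group therefore spans at most $KD_0$ steps of the tour.

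Pair the members of this group consecutively. At least $K$ of the $2K$ pairs span at most $D_0$ steps. We obtain a tree $T\subseteq\mathbb G_B$ with at most $KD_0$ edges, and $K$ disjoint pairs of its variables, each pair at distance at most $D_0$ in $T$. At each of these variables, mark a half-edge that leads to a factor outside $B$.

Search for $J$ rounds from the marked half-edges, with $V_0=V(T)$. If one of the $K$ pairs met, the resulting path and the path in $T$ would form a loop of length at most $2J+D_0\le2L$. This short loop would contain factors inside and outside $B$, which is impossible. So none of the pairs meets.

Now fix any marked tree of this shape, and condition only on its presence. Two early collisions have probability at most $n^{-2+o(1)}$. A single collision affects at most two colors, so it leaves $K-2$ pairs with $\alpha_s=\alpha_{s'}=1$. By Lemma B.1, the probability that no pair meets is at most $n^{-2+o(1)}$. Every configuration contains $O(n)$ such marked trees. Hence whp Case 1 does not occur.

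*Case 2: $|B|<s_1$.* The cluster contains a loop $C$ of size between $2$ and $s_1$. The expected number of such loops is $O(1)$. Condition on one of them. Since $d\ge3$, we can choose an unmatched half-edge at each of two of its variables.

Search from these half-edges for $L-s_1$ rounds, with $V_0=V(C)$. By Lemma B.1, whp there is no early collision and the two colors meet. This gives a short loop of size greater than $R$ that shares a factor with $C$. Since $R>s_1$ for large $n$, whp Case 2 does not occur. $\square$

## Appendix C Proof of Lemma 4

Here $L\sim\log_bn$ and $\nu=\Theta(1/L)$. We use a switching, as in [11], [12]. Those papers rewire the graph at every node of the new loop, which in our range would affect other short loops with probability bounded away from zero. We rewire at only about $\sqrt L$ places.

Put $t=\lfloor\sqrt L\rfloor$, and write $\ell=w_1+\dots+w_t$ with parts as equal as possible. Let $w=\max_sw_s=O(\sqrt L)$.

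Independently for each $s$, choose a uniform factor half-edge $a_s$ and $2w_s$ uniform turns. Start at $a_s$ and make these turns in $\mathbb G$, crossing an edge between consecutive turns. The resulting walk is the $s$th *strand*. It visits $w_s$ factors and $w_s$ variables, and it ends at a variable half-edge $a'_s$.

Turns and crossings are bijections on half-edges. Thus, for every fixed $\mathbb G$, the half-edge at any given position of a strand is uniform on its side.

### C.1 Proof of (P1)

Write $\bar a$ for the partner of a half-edge $a$ in $\mathbb G$. Call the outcome *regular* if the $2\ell$ visited nodes are distinct and none of the half-edges $\bar a_s,\bar a'_s$ belongs to them. Exposing the edges successively shows that this has probability $1-O(L^2/n)$.

For a regular outcome, make the replacements
$$
\{a'_s,\bar a'_s\},\ \{\bar a_{s+1},a_{s+1}\}\ \longrightarrow\ \{a'_s,a_{s+1}\},\ \ e_s=\{\bar a_{s+1},\bar a'_s\},
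$$
with indices modulo $t$. The result is a configuration $\mathbb G^+$, a rooted oriented loop $C$ of size $\ell$, and distinct edges $e_1,\dots,e_t$ with no endpoint on $C$.

This map is a bijection onto all such data. Indeed, the root and orientation of $C$ determine the strands and the edges $\{a'_s,a_{s+1}\}$, and the edges $e_s$ then determine the reverse replacement. The data are therefore uniform given regularity. On irregular outcomes, we sample them uniformly afresh. Then $(\mathbb G^+,C)$ is a planted pair. Given this pair, the edges $e_s$ are within total variation distance $o(1)$ of independent uniform edges.

Each of the $2t$ edges selected for removal is marginally a uniform edge of $\mathbb G$. By Lemma 2(P2), one of them lies on a short loop with probability $O(t\nu)=o(1)$.

A short loop of $\mathbb G^+$ that is absent from $\mathbb G$ uses one of the $2t$ new edges. Of these, $t$ occupy specified positions on $C$, and the others are the $e_s$. By Lemma 2(P2) with $F=C$, a short loop other than $C$ uses a new edge with probability $O(t\nu)+o(1)=o(1)$. Finally, $C$ itself is not in $\mathbb G$. $\square$

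### C.2 Proof of (P2)

On a regular outcome, the factors of $C$ are those of the strands. It suffices to determine which short loops of $\mathbb G$ share a factor with a strand. We do this without conditioning on regularity.

*Part 1: Typical loops.* Call a short loop $D$ *typical* if its size is at least $L-\sqrt L$, and no nonbacktracking walk of at most $2w$ edges starts and ends on $D$ with its first edge outside $D$.

Given $D$, the second condition is checked by exposing $n^{o(1)}$ edges. It holds unless one of them reaches a node already seen, which has probability at most $n^{-1+o(1)}$. With Lemma 2(P3), the expected number of atypical short loops is $o(\mu)$. One of them shares a factor with a strand, or belongs to $Z$, with probability $o(\mu)\cdot O(L^2/m)=o(1)$. We may therefore ignore them.

Let $Y_s$ be the set of typical loops sharing a factor with strand $s$. Given $\mathbb G$, the sets $Y_1,\dots,Y_t$ are independent.

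*Part 2: Inclusion probabilities.* Say that a strand *enters* $D$ at its $u$th factor if this factor lies on $D$, and either $u=1$ or the two preceding edges are not both in $D$. A strand that shares a factor with a typical loop enters it exactly once, because two entries would give a forbidden walk.

For $u\ge2$, the preceding two edges form a uniform nonbacktracking two-edge walk ending at a factor. At each factor of $D$ there end $k(d-1)$ such walks, and exactly two lie in $D$. Writing $|D|$ for the size of $D$, we obtain
$$
\pi_s(D):=\mathbb P(D\in Y_s\mid\mathbb G)=\frac{|D|}m\bigl(1+\theta(w_s-1)\bigr).
$$
Uniformly over typical loops, it follows that
$$
\sum_s\pi_s(D)=(1+o(1))p.\tag{C.1}
$$

*Part 3: A strand rarely meets two loops.* Condition on strand $s$, and let $F$ be its edge set. A typical loop has more than $w$ factors, so it is not contained in $F$.

If $D\ne D'$ are typical, then $D'\not\subseteq F\cup D$. Otherwise $D'$ would have edges both inside and outside $D$, and a maximal subpath outside $D$ would be a forbidden walk for $D$. Two applications of Lemma 2(P2) now give
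$$
\mathbb E\,|Y_s|(|Y_s|-1)=O(w^2\nu^2).
$$

*Part 4: Poisson approximation.* Let a random set $Y$ have inclusion probabilities $\pi(D)$ with sum $\bar\pi$. Its total variation distance from a Poisson process with intensity $\pi$ is
$$
O\bigl(\mathbb E|Y|(|Y|-1)+\bar\pi^2\bigr).
$$
Indeed, under either law, this quantity bounds both the probability of two or more points and the sum over $D$ of the differences between $\pi(D)$ and the probability of the singleton $\{D\}$.

Apply this bound to each $Y_s$, given $\mathbb G$. Whp $Q\le2\mu$, and then $\sum_D\pi_s(D)=O(w\nu)$. The total expected error is $O(tw^2\nu^2)+o(1)=o(1)$.

By (C.1), the union of the independent Poisson processes contains each typical loop independently with probability $(1+o(1))p$. Since $pQ=O(1)$ whp, this union can be coupled with $Z$ so that they agree whp. $\square$
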